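# Preserving Accessibility, Observability, and Koopman Liftability under Sampling near an Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time Koopman models are trained on losses that see the plant only at the sampling instants of a zero-order hold. A nonlinear plant generates harmonics of every order, so it is not evident that any prescribed sampling rate lets these losses certify a continuous-time property. This paper shows that such a rate exists for real-analytic control-affine plants started at an equilibrium and driven by small inputs, and that it depends only on the Jacobian. Let $\Omega$ be the sum of the moduli of the imaginary parts of the Jacobian eigenvalues, and let $\omega_1$ be the largest of these moduli. If the angular sampling frequency exceeds $\Omega+2\omega_1$, sampling preserves accessibility, the unobservable subspace at the equilibrium, and the order of the response in the input amplitude. The same holds for every period outside finitely many explicit arithmetic progressions. This extends the Kalman–Ho–Narendra criterion without assuming a controllable or observable linearization. At these periods, some input-output window encoder has zero noise-free prediction and consistency errors if and only if the plant has an exact continuous-time additive lifting on the orbit of the equilibrium. The rate is optimal within a factor of four, and no such rate exists without affine dependence on the input. For plants with $n\ge2$ states and a controllable linearization, the optimal rate for the last equivalence is exactly $\lfloor (n+6)/4\rfloor\,\omega_1$.

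## 1. Introduction

Lifted linear predictors represent a nonlinear plant by a model $\dot z=Az+Bu$, $y=Cz$, to which linear estimation and predictive control apply (Korda and Mezić, 2018). The plants for which such a model is exact have been studied in discrete time by Shang et al. (2026), and in continuous time by Deka (2026) and Heeg and Worthmann (2026). Bartzioka and Khosravi (2026) learn the lifted state as a function of a window of measured inputs and outputs. Their structural analysis separates observability, compatibility with a constant input matrix, and controllability, and it takes place in continuous time. Their prediction and consistency losses, in contrast, are evaluated at sampling instants under held inputs, and they note that the two settings are not interchangeable without further argument.

This leaves a question about the losses themselves. If an encoder drives both to zero, must the plant have an exact continuous-time lifting, or can its nonlinearity hide between the samples? Since only outputs are measured, an answer must also decide whether reachable or observable directions can hide there.

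For linear plants, an eigenvalue criterion settles these questions (Kalman et al., 1963). For nonlinear plants, accessibility is known to survive sufficiently fast sampling (Sontag and Sussmann, 1982), and observability has been studied in the same regime (Sontag, 1984; Ammar and Vivalda, 2004). These results do not give a rate in terms of the spectrum. The closest earlier work is the eigenvalue condition of Sontag (1986), which concerns bilinear systems. Arapostathis et al. (1989) deduce linear equivalence of a plant from that of its sampled models, but they use an open set of sampling periods. Zeng et al. (2022) obtain a critical period for recovering an autonomous vector field from full-state samples, within a class defined through a Koopman-invariant subspace. To our knowledge, no eigenvalue criterion has been available for general analytic control-affine systems at one fixed period.

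The obstacle is that a harmonic of arbitrarily high order can be aliased. We show that affine dependence on the input prevents such a harmonic from concealing anything. The residual that measures what sampling conceals has a negative power that must be integrable, whereas aliasing forces it to vanish to high order. The comparison of an integrability exponent with a weighted order is standard in singularity theory (Kollár, 1997). Propagating a singularity along chains of curves is in the spirit of Nadel (1991). The resonances involved are the weak resonances of the embedding problem for diffeomorphisms (Li et al., 2002).

For analytic control-affine plants near an equilibrium, the paper establishes the following.

1. A nonlinear Kalman–Ho–Narendra theorem. At every regular period (Definition 2), sampling preserves accessibility (Proposition 2), the order of the response (Corollary 1), and the unobservable subspace (Proposition 3).

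2. An interpretation of vanishing losses. At a regular period, an exact window model of any dimension and window length exists precisely when an exact continuous-time lifting exists on the orbit (Proposition 4). A lower rate suffices when the linearization is controllable (Proposition 5).

3. Examples showing that the general rate is within a factor of four of the best possible one, and that the factor $\lfloor(n+6)/4\rfloor$ in Proposition 5 is optimal.

Section 2 fixes the setting, and Section 3 proves an invariance result on which the rest depends. Section 4 derives the control-relevant consequences. Section 5 gives the examples, and Section 6 lists what remains open.

## 2. Problem formulation and preliminaries

### 2.1. Problem formulation

The plant is
$$
\dot x=f(x)+g(x)u,\qquad y=h(x),\tag{1}
$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The maps $f,g,h$ are real analytic near the origin, with $f(0)=0$ and $h(0)=0$. Outputs are noise-free, and inputs are piecewise continuous. Unless stated otherwise, the plant starts from rest, so that $x$ and $u$ vanish for $t<0$. A statement holds *for small inputs* if, on each finite horizon, it holds for all inputs of sufficiently small supremum norm.

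Let $\Delta>0$ be the sampling period and put $\omega_s=2\pi/\Delta$. An input is *held* if it has a constant value $u_k$ on each interval $[k\Delta,(k+1)\Delta)$. The *response* is the map $u\mapsto y$. The *sampled response* maps held inputs to the sequence $y_k=y(k\Delta)$.

By Nagano (1966), there is a germ $\mathcal M$ of an analytic submanifold at $0$ to which $f$ and the columns of $g$ are tangent, and whose tangent space at $0$ is spanned by the values of the Lie algebra they generate. We call it the *orbit*. It contains the trajectories for small inputs. The plant is *accessible* if $\mathcal M$ is a neighbourhood of $0$.

**Definition 1 (Exact window model).** Let $\eta_k=\operatorname{col}(y_{k-L:k},u_{k-L:k-1})$. An exact window model consists of integers $L,N$, matrices $A_d,B_d,C_d$, and a map $\Phi$ into $\mathbb R^N$ with $\Phi(0)=0$, such that $z_k=\Phi(\eta_k)$ satisfies
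$$
z_{k+1}=A_dz_k+B_du_k,\qquad y_k=C_dz_k,\qquad k\ge0,
$$
for small held inputs. No regularity is required of $\Phi$.

These two equations say that the consistency and prediction losses of Bartzioka and Khosravi (2026) vanish on all such trajectories.

### 2.2. Regular sampling periods

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $J=J_f(0)$. List their positive imaginary parts, with multiplicity, as $\omega_1\ge\dots\ge\omega_q$, and set $\omega_j=0$ for $j>q$. Define
$$
\Omega=\sum_{j=1}^n|\operatorname{Im}\lambda_j|=2(\omega_1+\dots+\omega_q).
$$

**Definition 2 (Regular period).** The period $\Delta$ is regular if at least one of the following holds.

- (A) $\omega_s>\Omega+2\omega_1$.
- (B) No sum $\sum_j\alpha_j\lambda_j$ with $\alpha\in\mathbb Z^n$ and $\sum_j|\alpha_j|\le n+3$ is a nonzero integer multiple of $\mathrm i\omega_s$.

By (B), the irregular periods lie in finitely many arithmetic progressions. Each of (A) and (B) implies the linear condition

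- (L) No two elements of $\{0,\lambda_1,\dots,\lambda_n\}$ differ by a nonzero integer multiple of $\mathrm i\omega_s$.

Under (L), the matrices $J$ and $\tilde J=\begin{bmatrix}J&g(0)\\0&0\end{bmatrix}$ are polynomials in $e^{\Delta J}$ and $e^{\Delta\tilde J}$, respectively.

### 2.3. The sampled reachable manifold

Let $F_u(x)=F(x,u)$ be the state reached from $x$ after time $\Delta$ under the constant input $u$. It is analytic near $(0,0)$, and $F_u$ is a local diffeomorphism. For $\mathbf u=(u_0,\dots,u_{k-1})$, write $F_{\mathbf u}=F_{u_{k-1}}\circ\dots\circ F_{u_0}$ and $R_k(\mathbf u)=F_{\mathbf u}(0)$. The next lemma is a local form of the discrete-time orbit theory of Jakubczyk and Sontag (1990).

**Lemma 1 (Sampled reachable manifold).** There is a unique germ $M$ of an analytic submanifold at $0$ with the following properties.

- (a) Every $R_k$ maps a neighbourhood of $0$ into $M$.
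- (b) For some $k$, the image under $R_k$ of every neighbourhood of $0$ contains a nonempty open subset of $M$.

Moreover, $F(x,u)\in M$ for $x\in M$ and $(x,u)$ near the origin.

*Proof.* Each $R_k$ is analytic on a ball $B_k$ about $0$. Let $r$ be the largest rank attained by any $R_k$, and suppose that it is attained at $\bar{\mathbf u}\in B_k$. The image of a small neighbourhood of $\bar{\mathbf u}$ is then an $r$-dimensional analytic submanifold $Y$.

For any $l$, the map $(\mathbf w,\mathbf u)\mapsto F_{\mathbf u}(R_l(\mathbf w))$ is analytic on a connected neighbourhood of $\{0\}\times B_k$. It equals $R_{l+k}$ near the origin, so its rank is at most $r$ throughout. Its rank at $(0,\bar{\mathbf u})$ is $r$. By the constant rank theorem, its local image there is an $r$-dimensional submanifold containing $Y$, and hence has the same germ as $Y$. Thus $M=F_{\bar{\mathbf u}}^{-1}(Y)$ satisfies (a). Since $R_k$ has rank $r$ on a dense subset of $B_k$, it also satisfies (b).

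By (b) and the identity theorem, an analytic germ that vanishes at the points $R_k(\mathbf u)$, for small $\mathbf u$, vanishes on $M$. This gives uniqueness. If $v$ defines $M$, then $v(F(R_k(\mathbf u),u))=0$ for small $(\mathbf u,u)$ by (a), and the last claim follows in the same way. ∎

In particular, $M\subseteq\mathcal M$.

## 3. Continuous-time invariance of the sampled reachable manifold

This section applies to any system of the form (1). It will later be used for augmented systems as well as for the plant.

**Notation.** Put $r=\dim M$ and $\tilde M=M\times\mathbb R^m$. The vector field $\tilde X(x,u)=(f(x)+g(x)u,\,0)$ has Jacobian $\tilde J$ at the origin. Its time-$\Delta$ map $\tilde F(x,u)=(F(x,u),u)$ preserves $\tilde M$.

Let $v$ be an analytic submersion with $M=\{v=0\}$. The *tangency residual* is
$$
P(x,u)=J_v(x)\bigl(f(x)+g(x)u\bigr)=P_0(x)+P_1(x)u,\qquad (x,u)\in\tilde M .
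$$
It vanishes identically exactly when $f$ and the columns of $g$ are tangent to $M$. By Lemma 1, $v\circ F_u=\Theta(x,u)\,v$ for an analytic matrix $\Theta$. Differentiating along $\tilde X$, which commutes with $\tilde F$, gives
$$
P\circ\tilde F=\Theta P\quad\text{on }\tilde M.\tag{2}
$$

### 3.1. Integrability of the residual

**Lemma 2 (Integrability).** Suppose that $P\not\equiv0$. For every $c\in(0,1)$, the function $|P|^{-c}$ is integrable near the origin of $\tilde M$. Moreover, $P$ has a nonzero Taylor term of degree at most $r+1$.

*Proof.* For a ball $D\subset\mathbb R^m$, there is a constant $C$ such that every nonzero affine map $u\mapsto p_0+p_1u$ satisfies
$$
C^{-1}(|p_0|+|p_1|)^{-c}\le\int_D|p_0+p_1u|^{-c}\,du\le C(|p_0|+|p_1|)^{-c}.\tag{3}
$$
To see this, normalize $|p_0|+|p_1|=1$. The lower bound is clear. If $|p_1|$ is small enough, then $|p_0+p_1u|\ge1/2$ on $D$. Otherwise some entry of $p_1$ is bounded away from zero. Integrating first in the corresponding input then gives a uniform bound, because $c<1$.

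Put $Q=|P_0|+|P_1|$, and call $x\in M$ *singular* if $Q^{-c}$ is not integrable on any neighbourhood of $x$ in $M$. By (3), for each fixed $u$, the point $x$ is singular if and only if $|P|^{-c}$ is not locally integrable at $(x,u)$.

Near the origin, $\tilde F$ is a local diffeomorphism of $\tilde M$, and (2) gives $|P\circ\tilde F|\le C'|P|$. Failure of integrability at $(x,u)$ therefore implies failure at $(F(x,u),u)$. Hence $F(x,u)$ is singular whenever $x$ is singular and $(x,u)$ is small.

If $0$ were singular, all the points $R_k(\mathbf u)$ with $\mathbf u$ small would be singular. Since $Q$ vanishes at singular points, Lemma 1(b) would give $P\equiv0$. Thus $Q^{-c}$ and $|P|^{-c}$ are integrable near the origin.

Finally, if $P_0$ and $P_1$ both vanished to order $r+1$ at $0$, then $Q^{-c}$ would not be integrable for $c\ge r/(r+1)$. One of them therefore has a term of degree at most $r$. ∎

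This lemma is where affine dependence on the input enters. It allows a singularity to survive a change of the held input.

### 3.2. Resonant form of the residual

Assume (L). The space $T_0\tilde M$ is invariant under $e^{\Delta\tilde J}$, and hence under $\tilde J$ and its semisimple part $S$. The eigenvalues of $\tilde J$ on this space are the eigenvalues $\mu_1,\dots,\mu_r$ of $J$ on $T_0M$, followed by $\mu_{r+1}=\dots=\mu_{r+m}=0$. We call $\mu_1,\dots,\mu_r$ *tangential*. The remaining eigenvalues $\nu_1,\dots,\nu_{n-r}$ of $J$ are called *normal*.

**Lemma 3 (Resonant form).** Assume (L) and fix an integer $k_0\ge1$. There are analytic coordinates $\zeta_1,\dots,\zeta_{r+m}$ on $\tilde M$, real or in conjugate pairs, whose linear parts are eigencoordinates of $S$ for the eigenvalues $\mu_j$, and an invertible analytic matrix $\Gamma$, with the following property. Every monomial $\zeta^\alpha$ of degree at most $k_0$ in the $l$th component of $\Gamma P$ satisfies
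$$
\langle\alpha,\mu\rangle-\nu_l\in\mathrm i\omega_s(\mathbb Z\setminus\{0\}).\tag{4}
$$

*Proof.* By the Poincaré–Dulac theorem (Arnold, 1988), a real polynomial change of coordinates, tangent to the identity, brings the $k_0$-jet of $\tilde X$ to the form $S+Y$. Here $Y$ commutes with $S$ and has a nilpotent linear part.

Let $\mathcal A$ be the finite-dimensional algebra of complex $k_0$-jets of functions at the origin. As derivations of $\mathcal A$, $S$ is diagonalizable and $Y$ is nilpotent. Composition with $\tilde F$ acts on $\mathcal A$ as $e^{\Delta S}e^{\Delta Y}$, and this is its Jordan decomposition. It preserves the image $I\subset\mathcal A$ of the ideal of $\tilde M$. Consequently, both $e^{\Delta S}$ and $Y$ preserve $I$.

Choose a real $S$-invariant complement of $T_0\tilde M$. Take linear coordinates $(\zeta,w)$ adapted to this splitting, with $S\zeta_j=\mu_j\zeta_j$ and $Sw_l=\nu_lw_l$. Then $\tilde M$ is a graph $w=\phi(\zeta)$, and $w-\phi=\Gamma v$ for an invertible matrix $\Gamma$.

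The inclusions $e^{\Delta S}(w_l-\phi_l)\in I$ and $Y(w_l-\phi_l)\in I$ give, up to degree $k_0$,
$$
e^{\Delta S}\phi_l=e^{\Delta\nu_l}\phi_l,\qquad
(\Gamma P)_l=\tilde X(w_l-\phi_l)\big|_{\tilde M}=(\nu_l-S)\phi_l .
$$
By the first identity, every monomial of $\phi_l$ of degree at most $k_0$ has $\langle\alpha,\mu\rangle-\nu_l\in\mathrm i\omega_s\mathbb Z$. The operator $\nu_l-S$ removes those for which this number is zero. ∎

**Proposition 1 (Invariance criterion).** Assume (L), and suppose that $f$ and the columns of $g$ are not all tangent to $M$. Then both of the following hold.

- (a) $\omega_s\le\max_l|\operatorname{Im}\nu_l|+\sum_{j=1}^r|\operatorname{Im}\mu_j|$.
- (b) Relation (4) holds for some $l$ and some multi-index $\alpha$ with $|\alpha|\le r+1$.

*Proof.* Part (b) follows from Lemma 2 and from Lemma 3 with $k_0=r+1$.

For (a), put $\gamma=\omega_s-\max_l|\operatorname{Im}\nu_l|$ and suppose that $\gamma>\sum_j|\operatorname{Im}\mu_j|$. Choose $\epsilon>0$ so that the weights $\tau_j=|\operatorname{Im}\mu_j|+\epsilon$, $1\le j\le r+m$, have sum $\tau<\gamma$. Apply Lemma 3 with $k_0\epsilon\ge\gamma$. By (4), every monomial of degree at most $k_0$ in $\Gamma P$ has
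$$
\sum_j\alpha_j\tau_j\ge|\operatorname{Im}\langle\alpha,\mu\rangle|\ge\gamma .
$$
Hence $|P|=O(\rho^\gamma)$, as $\rho\to0$, on the box $\{|\zeta_j|\le\rho^{\tau_j}\text{ for all }j\}$. The Taylor remainder obeys the same bound by the choice of $k_0$. The volume of the box is at least a constant times $\rho^\tau$. For $\tau/\gamma<c<1$, the integral of $|P|^{-c}$ over the box therefore tends to infinity as $\rho\to0$. This contradicts Lemma 2. ∎

## 4. Control-relevant properties under sampling

### 4.1. Accessibility and the order of the response

**Proposition 2 (Preservation of accessibility).** Suppose that $\Delta$ is regular, or that $\omega_s>\Omega$. Then $M=\mathcal M$. In particular, the plant is accessible if and only if the states reached at sampling instants by arbitrarily small held inputs form a set with nonempty interior.

*Proof.* Condition (L) holds, since $\Omega\ge2\omega_1$. The right-hand side of Proposition 1(a) is at most $\Omega$, and (B) excludes Proposition 1(b). Thus $f$ and the columns of $g$ are tangent to $M$, and so are their brackets. This gives $\dim\mathcal M\le\dim M$, while $M\subseteq\mathcal M$ always holds. The last claim follows from Lemma 1. ∎

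For a plant with one oscillatory mode, $\omega_s>\Omega$ is the classical Nyquist condition, whatever the nonlinearities are.

The result has a quantitative consequence. Define the *order* of the response as the supremum of the integers $k$ for which $y=O(\|u\|_\infty^k)$ on every finite horizon. Define the order of the sampled response in the same way.

**Corollary 1 (Preservation of the order).** If $\Delta$ is regular, the response and the sampled response have the same order.

*Proof.* Restricting the plant to $\mathcal M$ preserves regularity, so we may assume that it is accessible. We may also assume that $h\not\equiv0$.

We use the graded approximation theorem (Bianchini and Stefani, 1990; Hermes, 1991). For an accessible system with $f(0)=0$, there are local coordinates and positive integer weights $\tau_j$ with the following property. With $\delta_\epsilon=\operatorname{diag}(\epsilon^{\tau_j})$, the fields $\delta_\epsilon^{-1}f(\delta_\epsilon x)$ and $\epsilon\,\delta_\epsilon^{-1}g(\delta_\epsilon x)$ converge as $\epsilon\to0$, with their derivatives and uniformly on bounded sets, to polynomial fields $\hat f,\hat g$ that form an accessible system.

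Write $h(\delta_\epsilon x)=\epsilon^k\hat h(x)+O(\epsilon^{k+1})$, with $\hat h$ a nonzero polynomial map. On a finite horizon, the output for the input $\epsilon u$ satisfies $\epsilon^{-k}y\to\hat h(\hat x)$, uniformly for $u$ in a small ball. Here $\hat x$ is the trajectory of $(\hat f,\hat g)$ under $u$. Both orders are therefore at least $k$.

The Jacobian of $\hat f$ is a limit of matrices similar to $J$, so $\Delta$ is regular for $(\hat f,\hat g)$. By Proposition 2, $\hat h(\hat x(j\Delta))\ne0$ for some $j$ and some small held input. Both orders are therefore equal to $k$. ∎

The corollary applies to the difference of the outputs of two plants driven by the same input. If $\Delta$ is regular for this parallel connection, agreement at the samples up to a given order in the amplitude implies agreement at all times up to that order. Exact agreement is the case of infinite order.

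### 4.2. Observability

Consider the derivative of $y(t)$ with respect to the initial state, at $x(0)=0$. Let $\mathcal N$ be the intersection of its kernels over all $t\ge0$ and small inputs. The equality $\mathcal N=\{0\}$ is the observability rank condition at the origin (Hermann and Krener, 1977). Let $\mathcal N_\Delta\supseteq\mathcal N$ be the corresponding intersection over sampling instants and small held inputs.

**Proposition 3 (Preservation of observability).** If $\Delta$ is regular, then $\mathcal N_\Delta=\mathcal N$.

*Proof.* Let $\mathcal H$ be the span of the germs in $x$ that occur as Taylor coefficients, with respect to $\mathbf u$, of the components of the maps $h\circ F_{\mathbf u}$, including $h$ itself. If $\phi\in\mathcal H$, the Taylor coefficients of $\phi\circ F_{\mathbf u}$ also belong to $\mathcal H$. Moreover, $\mathcal N_\Delta$ is the common kernel of the differentials $d\phi(0)$, $\phi\in\mathcal H$.

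Choose $\psi_1,\dots,\psi_s\in\mathcal H$ whose differentials at $0$ form a basis of $\{d\phi(0):\phi\in\mathcal H\}$. Take local coordinates $x=(a,b)$ with $a=\psi-\psi(0)$. Then $\mathcal N_\Delta$ is the $b$-space.

For $\phi\in\mathcal H$ and small $\mathbf u$, the $s+1$ functions $\phi\circ F_{\mathbf u}$ and $\psi_j\circ F_{\mathbf u}$ have linearly dependent differentials at $0$. Since $F_{\mathbf u}$ is a local diffeomorphism, $\partial_b\phi$ vanishes at $R_k(\mathbf u)$, and hence on $M$. Applying this to $h$ and to the Taylor coefficients of $\psi\circ F_u$ gives
$$
\partial_bh=0,\qquad\partial_bF^a=0\qquad\text{on }\tilde M,\tag{5}
$$
where $F^a$ is the $a$-component of $F$. In particular, $\mathcal N_\Delta$ is invariant under $e^{\Delta J}$, and by (L) under $J$.

Write $Z(x,u)=\partial_x(f+gu)$ in blocks. The variational flow transports the subspace $\{\delta a=K\,\delta b\}$ according to
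$$
\dot K=Z_{ab}+Z_{aa}K-KZ_{bb}-KZ_{ba}K.\tag{6}
$$
Together with (1), this is an analytic control-affine system in $(x,K)$. The origin is an equilibrium because $Z_{ab}(0,0)=0$. By (5) and the uniqueness in Lemma 1, its sampled reachable manifold is $M\times\{0\}$.

The eigenvalues of this system are the $\lambda_j$ and certain differences $\lambda_j-\lambda_l$. It satisfies (L), under (A) because $\Omega+2\omega_1\ge4\omega_1$, and under (B) because $n+3\ge4$. Its tangential eigenvalues are among the $\lambda_j$, counted with multiplicity, and its normal eigenvalues have $|\operatorname{Im}\nu|\le2\omega_1$. Thus (A) excludes Proposition 1(a), and (B) excludes Proposition 1(b).

It follows that $M\times\{0\}$ is invariant in continuous time. For small inputs, the state stays in $M$ and the variational flow preserves the $b$-space. By (5), $dh$ annihilates that space along $M$. Hence $\mathcal N_\Delta\subseteq\mathcal N$. ∎

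### 4.3. Input-map compatibility and exact window models

We now return to the question about the two losses.

**Proposition 4 (Vanishing losses and exact liftings).** If $\Delta$ is regular, the following statements are equivalent.

- (i) The plant has an exact window model.
- (ii) Its response to small inputs is that of a finite-dimensional linear time-invariant system.
- (iii) There are matrices $A,B,C$ and an analytic map $\Psi$, with $\Psi(0)=0$, such that near the origin of $\mathcal M$,
$$
J_\Psi f=A\Psi,\qquad J_\Psi g=B,\qquad h=C\Psi.\tag{7}
$$

For an accessible plant, (7) then holds on an open neighbourhood of the origin.

*Proof.* Statement (iii) implies (ii), because trajectories stay in $\mathcal M$. If the sampled response is that of a finite-dimensional linear system, the state of its observable quotient is a linear function of a sufficiently long window. Hence (ii) implies (i). Neither implication uses regularity.

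Assume (i). Since $z_0=0$, the sampled response is linear. It therefore equals its derivative at $u=0$, which is the sampled response of the linearization $(J,g(0),J_h(0))$. Let $(A,B,C)$ be the observable quotient of this linearization. By (L), the pair $(C,e^{\Delta A})$ is observable. Let $O$ be its $n$-step observability matrix, and define
$$
\Psi(x)=O^\dagger\operatorname{col}\bigl(h(x),h(F_0(x)),\dots,h(F_0^{\,n-1}(x))\bigr).
$$

Run the plant in parallel with $\dot z=Az+Bu$, both from rest. Their sampled outputs coincide. Continuing a small held input by zero after time $k\Delta$ shows that $z(k\Delta)=\Psi(x(k\Delta))$. Consequently, $h=C\Psi$ on $M$, and the sampled reachable manifold of the parallel connection is the graph of $\Psi$ over $M$.

The Jacobian $\operatorname{diag}(J,A)$ has the same set of eigenvalues as $J$, so (L) holds. The tangent space of the graph projects injectively into the state space of the plant, and this projection intertwines the two Jacobians. The tangential eigenvalues are therefore among the $\lambda_j$, counted with multiplicity. Regularity excludes (a) or (b) of Proposition 1, so the vector fields of the parallel connection are tangent to the graph. This is the first two identities of (7) on $M$, and $M=\mathcal M$ by Proposition 2. ∎

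The condition on $\Delta$ involves neither the lifted dimension nor the window length. It can be weakened when the linearization is controllable.

**Proposition 5 (Rate for a controllable linearization).** If $(J,g(0))$ is controllable, statements (i)–(iii) are equivalent whenever
$$
\omega_s>2\omega_1+\omega_3+\omega_5+\cdots.\tag{8}
$$
In particular, they are equivalent whenever $\omega_s>\lfloor(n+6)/4\rfloor\,\omega_1$.

The last step of the proof adapts the difference-two reduction of monomials used by Feigin and Stoyanovsky (1993).

*Proof.* Condition (L) holds. The space $T_0\tilde M$ is $\tilde J$-invariant and contains $\{0\}\times\mathbb R^m$, so controllability makes $M$ open. Assume (i), and construct $\Psi$ as in the preceding proof, which required only (L). For the parallel connection, $v=\Psi(x)-z$ gives
$$
P=J_\Psi(f+gu)-A\Psi-Bu,\qquad P\circ\tilde F=e^{\Delta A}P .
$$
Suppose that $P\not\equiv0$. We write $D_a$ for differentiation along a constant vector $a$.

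*Step 1: separation of frequencies.* Let $V$ be the complex span of the components of the lowest-degree homogeneous part of $P$. Its elements are affine in $u$, and $V$ is invariant under composition with $e^{\Delta\tilde J}$. Hence every $p\in V$ satisfies
$$
D_a^2p=0\quad\text{for all }a=e^{t\tilde J}(0,u),\ t\in\Delta\mathbb Z,\ u\in\mathbb R^m.\tag{9}
$$
Use eigencoordinates of the semisimple part of $\tilde J$, and call $\operatorname{Im}\langle\alpha,\mu\rangle$ the *frequency* of $\zeta^\alpha$. Lemma 3 provides a nonzero $p\in V$ whose frequencies lie in $\operatorname{Im}\nu+\omega_s(\mathbb Z\setminus\{0\})$, for an eigenvalue $\nu$ of $J$.

A second derivative changes frequencies by at most $2\omega_1<\omega_s$. The parts of $p$ with frequencies above and below $\operatorname{Im}\nu$ therefore satisfy (9) separately. Complex conjugation preserves (9) and reverses frequencies. We thus obtain a nonzero solution $p$ of (9) whose frequencies are all at least $\omega_s-\omega_1$.

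*Step 2: reduction to positive frequencies.* Let $\xi\in\mathbb C^q$ denote the coordinates of positive frequency, and let $a(t,u)$ be the $\xi$-component of $e^{t\tilde J}(0,u)$. Among the terms of $p$ of least degree in $\xi$, collect those that share one monomial in the other coordinates. Their coefficient is a nonzero homogeneous polynomial $\hat p(\xi)$, say of degree $d$. Its frequencies are still at least $\omega_s-\omega_1$. Taking the terms of least degree in $\xi$ in (9) gives $D_{a(t,u)}^2\hat p=0$ for $t\in\Delta\mathbb Z$.

Expand $a(t,u)$ as a finite sum $\sum_\gamma a_\gamma e^{\lambda t}t^lu^\beta$ over indices $\gamma=(\lambda,l,\beta)$. Each $a_\gamma$ lies in the generalized eigenspace of $\lambda$, and these vectors span $\mathbb C^q$ by controllability. Sums of two exponents have imaginary parts in $(0,2\omega_1]$, so distinct sums remain distinct modulo $\mathrm i\omega_s$. Comparing coefficients, with $D_\gamma=D_{a_\gamma}$, gives
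$$
\sum_{\gamma+\gamma'=\kappa}D_\gamma D_{\gamma'}\hat p=0\qquad\text{for every }\kappa.\tag{10}
$$

*Step 3: selection of a monomial.* Order the additive group $\mathbb C\times\mathbb Z\times\mathbb Z^m$ of indices lexicographically, comparing $\operatorname{Im}\lambda$ first. Call $\gamma$ a *pivot* if $a_\gamma$ is not in the span of the preceding vectors. There are $q$ pivots, and in increasing order their frequencies are $\omega_q,\dots,\omega_1$.

Consider the nondecreasing tuples $(\gamma_1,\dots,\gamma_d)$ with $D_{\gamma_1}\cdots D_{\gamma_d}\hat p\ne0$. Those of least sum consist of pivots, since any other entry could be replaced by a smaller index. Among them, choose the lexicographically first.

Suppose that two of its entries $\gamma\le\gamma'$ are equal or are consecutive pivots. By (10), they can be replaced by a different pair $\delta\le\delta'$ with the same sum, keeping the derivative nonzero. The new tuple also has least sum, so $\delta$ and $\delta'$ are pivots. If $\delta>\gamma$, then $\gamma<\delta\le\delta'<\gamma'$, which is impossible. Thus $\delta<\gamma$, and the new tuple, once sorted, precedes the chosen one. This is a contradiction.

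The chosen tuple therefore consists of distinct, nonconsecutive pivots. It follows that $\hat p$ has a monomial of frequency at most $\omega_1+\omega_3+\omega_5+\cdots$. This contradicts (8), so $P\equiv0$ and (iii) holds.

Finally, the right-hand side of (8) is at most $(1+\lceil q/2\rceil)\omega_1$, and $q\le\lfloor n/2\rfloor$. ∎

## 5. Analytical examples

Complex states below are regarded as pairs of real states. Let $d\ge2$, $\omega>0$, and $\omega_s=(d+1)\omega$. For $x\in\mathbb C^{2d-1}$, define
$$
H(x)=\det[x_{a+b-1}]_{a,b=1}^d,\qquad\Lambda=\operatorname{diag}(j-d+\mathrm i\omega)_{j=1}^{2d-1},
$$
and let $\mathbf 1$ be the vector of ones. Expanding the determinant gives $H(e^{t\Lambda}x)=e^{\mathrm id\omega t}H(x)$. The Hankel matrix of $e^{t\Lambda}\mathbf 1$ has rank one, so $D^2_{e^{t\Lambda}\mathbf 1}H=0$ for all $t$. In particular,
$$
D_{\mathbf 1}^2H=0,\qquad D_{\mathbf 1}D_{\Lambda\mathbf 1}H=0.\tag{11}
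$$

### 5.1. Loss of accessibility and observability

Consider the system with $4d$ real states
$$
\dot x=\Lambda(x+u\mathbf 1),\qquad\dot w=-\mathrm i\omega w+H(x+u\mathbf 1).\tag{12}
$$
It is control-affine by (11). Over one sampling interval, the contribution of $H$ to $w$ is a multiple of $\int_0^\Delta e^{\mathrm i(d+1)\omega t}dt=0$. The $x$-subsystem is controllable and is sampled above its Nyquist rate. Hence $M=\{w=0\}$.

The plant is nevertheless accessible. The space $T_0\mathcal M$ is $J$-invariant and contains the $x$-space, and the quotient by the $x$-space has no invariant real line. So either $\mathcal M$ is open or $\mathcal M=M$. The second case is impossible because $f$ is not tangent to $\{w=0\}$.

Now add a real state $b$ with $\dot b=0$, multiply $H$ by $b$ in (12), and measure $y=\operatorname{Re}w$. The $b$-direction lies in $\mathcal N_\Delta$. The variation of $y$ in this direction is the response $\operatorname{Re}w$ of (12), which is nonzero by accessibility. Thus $\mathcal N_\Delta\ne\mathcal N$.

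In both systems $\Omega=4d\omega$ and $\omega_1=\omega$, so $\omega_s>(\Omega+2\omega_1)/4$. The rates in Propositions 2 and 3 therefore cannot be divided by four, and no fixed multiple of the Nyquist rate suffices in all dimensions.

### 5.2. A nonlinear plant with an exact window model

We show that the factor $\lfloor(n+6)/4\rfloor$ in Proposition 5 is optimal for every $n\ge2$. The polynomial $\ell=D_{\mathbf 1}H$ is homogeneous of degree $d-1$. It is nonzero, because it is positive whenever the Hankel matrix is real and positive definite. Near the origin, set
$$
\rho=\frac{1-\bar\ell}{1-|\ell|^2},\qquad f=\Lambda x,\qquad g=\rho\,\Lambda\mathbf 1-(L_f\rho)\mathbf 1,\qquad h=\operatorname{Re}\psi,
$$
where $\psi=x_d+\overline{H(x)}$ and $L_f$ is the Lie derivative. This plant has $4d-2$ real states. Its linearization is controllable, since its eigenvalues are distinct and no entry of $g(0)=\Lambda\mathbf 1$ vanishes.

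By (11), $L_g\ell=0$, and hence $L_g\rho=0$. Under a constant input, $\xi=x+u\rho\mathbf 1$ therefore satisfies $\dot\xi=\Lambda\xi$. Using $H(\xi)=H(x)+u\rho\ell$ and $\rho+\bar\rho\bar\ell=1$, we obtain
$$
\psi+u=\xi_d+\overline{H(\xi)}.
$$
The two terms on the right evolve by the factors $e^{\mathrm i\omega t}$ and $e^{-\mathrm id\omega t}$, which coincide at $t=\Delta$. Thus
$$
\psi_{k+1}+u_k=e^{\mathrm i\omega\Delta}(\psi_k+u_k).
$$
The sampled response is linear, so (i) holds.

On the other hand, $\dot\psi=\mathrm i\omega(\psi+u)-\mathrm i\omega_s\overline{H(\xi)}$, which gives
$$
L_gh=-\omega_s\frac{\operatorname{Im}\ell}{1-|\ell|^2}.
$$
This function is not constant on any open set, whereas (7) would force $L_gh=CB$. Hence (iii) fails.

For $n\ge6$, take $d=\lfloor(n+2)/4\rfloor$ and append the missing states as input-driven linear modes with distinct real eigenvalues. Then $\omega_s=\lfloor(n+6)/4\rfloor\,\omega_1$. For $2\le n\le5$, extend in the same way the plant $\dot x=\mathrm i\omega(x+u)$, $y=(\operatorname{Im}x)^2$, with $\omega_s=2\omega$. Its sampled response is zero, while $L_gh$ is not constant. Among plants with a controllable linearization, sampling above the Nyquist rate thus guarantees the equivalence precisely in dimensions $n\le5$.

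### 5.3. Role of the assumptions

Let $k\ge3$ be an arbitrary integer, and take $\omega_s=k$. The system
$$
\dot x=(-1+\mathrm i)(x+u),\qquad\dot w=-kw+\operatorname{Re}\bigl[(x+u)^k\bigr],\qquad y=w
$$
has $\Omega=2$ and is not affine in $u$. Its sampled response is zero, but its response to a step of height $u$ is $u^ke^{-kt}\sin(kt)/k$. No rate based on the Jacobian can therefore apply to general analytic systems.

The control-affine system
$$
\dot x=(-1+\mathrm i)x,\qquad\dot w_1=-(w_1+u),\qquad\dot w_2=-(k+1)w_2+(w_1+u)\operatorname{Re}(x^k),\qquad y=w_2
$$
also has $\Omega=2$. Its sampled transition map is linear on all of $\mathbb R^4$, because $\int_0^\Delta e^{\mathrm ikt}dt=0$. Yet $L_gh=\operatorname{Re}(x^k)$ is not constant. Thus (7) cannot in general be extended beyond the orbit, however fast the sampling.

Finally, the Duffing oscillator of Bartzioka and Khosravi (2026) has a controllable linearization with real eigenvalues at the origin, so every period is regular. Their Proposition 5 states that every solution of the first two identities in (7) on an open set is locally constant. By Proposition 4 above, this plant has no exact window model for any sampling period, window length, or lifted dimension.

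## 6. Conclusions

Near an equilibrium of an analytic control-affine plant, a finite condition on the Jacobian eigenvalues ensures that sampling conceals no reachable direction, no observable direction, and no leading term of the response. Under this condition, prediction and consistency errors that vanish for all small held inputs certify an exact continuous-time lifting on the orbit. In contrast with the linear case, the required rate is governed in the worst case by the sum of the natural frequencies.

Two limitations remain. Without a controllable linearization, the optimal rate has been determined only within a factor of four. The results are also local and noise-free. Corollary 1 compares orders in the input amplitude, but it does not bound the intersample error by a finite-sample training loss with a constant that is uniform over plants.
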